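# ADMM for Unnormalized Bilinear Problems: An Implicit Log-Determinant Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternating direction method of multipliers (ADMM) on problems that minimize a norm of $X$ subject to a bilinear constraint $AX=Y$, with or without a slack variable, when $A$ is not normalized. These problems have no stationary point with $X\neq0$, so convergence theory for multiaffine ADMM does not describe them. We show that ADMM supplies a normalization of its own. For blind deconvolution and for whitened dictionary learning, from any exactly fitting initial point and with sufficiently large penalties, the rescaled iterates $(A^k/k,\,kX^k)$ converge. The limit is a constrained stationary point of the slack-free problem with an added log-determinant term. For deconvolution, this term is the logarithmic Mahler measure of the kernel, weighted by the power spectrum of the data. The objective is asymptotic to $\rho\|Y\|^2/k$, where $\rho$ is the penalty parameter, independently of the norm and of the weight on the slack. Both applications are instances of a trace condition on the data, and we show that this condition is tight. In particular, on unwhitened $2\times2$ data the direction of the dictionary can fail to converge. We also obtain a local exact recovery guarantee for sparse deconvolution.

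## 1. Introduction

Gao, Goldfarb, and Curtis [8] proved that ADMM converges to constrained stationary points on a broad class of problems with multiaffine constraints. Apart from an additive bias, the problem displayed in their numerical demonstration is

$$
(\mathrm{SBD})\qquad \inf_{a,x,z}\ \Big\{\|x\|_1+\tfrac{\mu}{2}\|z\|^2 \;:\; a*x-z=y\Big\},
$$

where $a$ is a short kernel and $*$ is circular convolution. They also run the version without the slack $z$. On noiseless data they observe sublinear decrease of the objective, and similar behavior in the two versions.

As written, (SBD) violates the coercivity assumption of [8]. Replacing $(a,x)$ by $(2a,x/2)$ preserves the constraint and halves $\|x\|_1$. Consequently there is no minimizer, and no stationary point with $x\neq0$. Yet a kernel is only needed up to scale, so the iterates might still be useful. This raises the question: *does the direction of the kernel converge, and if so, which problem is ADMM solving?*

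Later analyses of ADMM with nonlinear constraints [5, 6, 10] also concern convergence to stationary points, and so do not answer this question. For instance, the $o(1/k)$ rate of [5] assumes a strongly convex objective. In sparse coding, it has long been known that an unnormalized dictionary grows without bound [17], and convergence analyses such as [14, 20] impose a normalization. The closest work that we know is that of Perrone and Favaro [18]. They observe that alternating minimization with an unconstrained kernel step, followed by normalization, does not minimize the stated energy, and they prove that it recovers the kernel for certain blurred step functions.

Divergence with a convergent direction is well understood for gradient methods in classification [12, 16, 21], where the limiting problem is normalized by the Euclidean norm. Determinant criteria are used explicitly in independent component analysis [2] and in dictionary learning [11].

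In this paper, we show that such a criterion arises from ADMM itself. For (SBD), suitably started, $(a^k/k,\,kx^k)$ converges to a constrained stationary point of

$$
\min_{a,x}\ \Big\{\|x\|_1+\rho\sum_\omega p(\omega)\log|\hat a(\omega)| \;:\; a*x=y\Big\},
$$

where $p$ is the power spectrum of $y$. The slack and its weight $\mu$ have disappeared. We prove this for general matrix algebras and semialgebraic norms, and we determine the condition on the data under which it holds.

The proof compares ADMM with a differential inclusion, as in stochastic approximation [3], and then uses the Łojasiewicz inequality. Related arguments for bounded gradient and subgradient sequences appear in [13, 15]. Here ADMM has fixed parameters, and the decreasing step sizes are produced by the growth of the iterates.

### 1.1. Organization of this paper

Section 2 specifies the problem class, and Section 3 gives examples. Section 4 states the assumptions and main results. Section 5 collects technical material. Section 6 shows that ADMM tracks a differential inclusion, and Section 7 proves the convergence theorems. Appendix A contains the deferred proofs, and Appendix B treats a random model for deconvolution.

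### 1.2. Notation and Definitions

Matrices carry the trace inner product, with induced norm $\|\cdot\|$. The operator norm is $\|\cdot\|_{op}$, and $\|\cdot\|_1$ is the entrywise $1$-norm. The symbol $\partial$ denotes the set of general subgradients [19, 8.3]. A feasible point $x$ of $\min\{\phi(x):c(x)=0\}$ is a *constrained stationary point* if $0\in\partial\phi(x)+\nabla c(x)^Tw$ for some $w$.

If $R$ is a norm, then its subgradients are uniformly bounded, $\partial R(tX)=\partial R(X)$ for $t>0$, and $\langle S,X\rangle=R(X)$ for $S\in\partial R(X)$. We write $g\asymp h$ when $g/h$ lies between two positive constants.

## 2. Unnormalized Bilinear Problems

Let $\mathcal A\subseteq\mathbb R^{n\times n}$ be an algebra that contains $I$ and is closed under transposition. Let $\mathcal K\subseteq\mathcal A$ be a linear subspace whose set $\mathcal K^\times$ of invertible elements is nonempty. Given $Y\in\mathbb R^{n\times m}\setminus\{0\}$, a norm $R$ on $\mathbb R^{n\times m}$, and $\mu\in(0,\infty]$, we consider

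$$
(P)\qquad \inf_{A\in\mathcal K,\,X,\,Z}\ \Big\{R(X)+\tfrac{\mu}{2}\|Z\|^2 \;:\; AX-Z=Y\Big\}.
$$

The value $\mu=\infty$ denotes the slack-free problem, in which $Z$ is fixed at $0$. The augmented Lagrangian is

$$
\mathcal L(A,X,Z,W)=R(X)+\tfrac\mu2\|Z\|^2+\langle W,AX-Z-Y\rangle+\tfrac\rho2\|AX-Z-Y\|^2 .
$$

**Algorithm 1 (ADMM).** For $k=0,1,2,\dots$:

1. $A^{k+1}\in\operatorname{argmin}_{A\in\mathcal K}\mathcal L(A,X^k,Z^k,W^k)$.
2. $X^{k+1}\in\operatorname{argmin}_X\mathcal L(A^{k+1},X,Z^k,W^k)$.
3. $Z^{k+1}=\operatorname{argmin}_Z\mathcal L(A^{k+1},X^{k+1},Z,W^k)$.
4. $W^{k+1}=W^k+\rho(A^{k+1}X^{k+1}-Z^{k+1}-Y)$.

Every subproblem has a solution. Steps 3 and 4 give $Z^k=W^k/\mu$ for $k\ge1$. After discarding the first iterate if necessary, we assume this for $k=0$ as well. We write $\mathcal L^k$ for the value of $\mathcal L$ at iteration $k$, and set $\eta=\rho/\mu\in[0,\infty)$.

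At a constrained stationary point of $(P)$, we have $-A^TW\in\partial R(X)$ and $\langle W,HX\rangle=0$ for all $H\in\mathcal K$. Taking $H=A$ gives $R(X)=0$. Thus all such points have $X=0$, and we study the following runs instead.

**Definition 2.1.** A run of ADMM is *minimizing* if $R(X^k)+\|A^kX^k-Y\|\to0$.

For $E\in\mathcal A$ and invertible $A\in\mathcal A$, define

$$
\tau(E)=\frac{\langle EY,Y\rangle}{\|Y\|^2},\qquad
\ell(A)=\tfrac12\tau(\log A^TA),\qquad
f(A)=R(A^{-1}Y),\qquad
\psi=\log f+\ell .
$$

Since $\ell(tA)=\ell(A)+\log t$ for $t>0$, the function $\psi$ is invariant under scaling. When $\tau$ is a trace, $e^{\ell}$ is the Fuglede–Kadison determinant [7] associated with $\tau$.

## 3. Examples of Applications

### 3.1. Blind Deconvolution

Let $\mathcal A$ consist of the convolutions on a finite abelian group of order $n$, let $\mathcal K$ consist of those with kernel supported in a given window, and let $Y=y\in\mathbb R^n$. With $R=\|\cdot\|_1$, problem $(P)$ is (SBD). Put $p(\omega)=|\hat y(\omega)|^2/n$, using the unnormalized Fourier transform. Then

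$$
\|y\|^2\,\ell(a)=\sum_\omega p(\omega)\log|\hat a(\omega)| .
$$

For a flat spectrum, $\ell$ is the discrete logarithmic Mahler measure. Multichannel deconvolution is the case $m>1$.

An unknown bias can be eliminated by working on mean-zero signals, with the norm $\min_c\|x+c\mathbf 1\|_1$. We do not analyze the variant that updates the bias as a separate block.

### 3.2. Dictionary Learning

Take $\mathcal K=\mathcal A=\mathbb R^{n\times n}$ and $R=\|\cdot\|_1$. The data are *whitened* if $YY^T$ is a multiple of $I$. In that case $\ell(A)=\frac1n\log|\det A|$. Up to scaling and constants, $f+\rho\|Y\|^2\ell$ is then the negative log-likelihood of independent component analysis with Laplace sources.

In both examples, the choice $\rho=\mu$ reduces ADMM to alternating minimization of $R(X)+\frac\mu2\|AX-Y\|^2$. Our results therefore cover that method too.

## 4. Main Results

### 4.1. Assumptions and Main Results

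**Assumption 1.** $\sigma:=\min\{\|EY\|:E\in\mathcal A,\ \|E\|_{op}=1\}$ is positive.

Our first theorem shows that minimizing runs are easy to obtain.

**Theorem 4.1.** *Suppose that Assumption 1 holds.*

1. *For each $\eta\ge0$ there is $\epsilon>0$ such that every run with $\rho/\mu=\eta$, $Z^0=W^0=0$, and $R(X^0)/\rho+\|A^0X^0-Y\|\le\epsilon$ is minimizing.*
2. *If $\rho\ge\mu$, then a run is minimizing if and only if $\mathcal L^k<\mu\sigma^2/2$ for some $k$.*

By the *exact start* at $A^0\in\mathcal K^\times$ we mean $X^0=(A^0)^{-1}Y$ and $Z^0=W^0=0$. Every exact start gives a minimizing run when $\rho$ is sufficiently large, with $\eta$ fixed. An explicit sufficient condition is $\rho\ge\mu>2R(X^0)/\sigma^2$. Alternatively, for any given $\rho$ and $\mu$, it suffices to multiply $A^0$ by a large scalar.

**Theorem 4.2.** *Suppose that Assumption 1 holds. Every minimizing run satisfies $\|A^kX^k-Y\|+\|Z^k\|+\|W^k\|=O(1/k)$ and*

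$$
0<\liminf_{k\to\infty}kR(X^k)\le\limsup_{k\to\infty}kR(X^k)\le\rho\|Y\|^2 .
$$

Convergence of the rescaled iterates requires more.

**Assumption 2.** Assumption 1 and the following hold.

- **A 2.1.** $\tau$ is a trace: $\tau(EF)=\tau(FE)$ for all $E,F\in\mathcal A$.
- **A 2.2.** $R$ is semialgebraic.

**Theorem 4.3.** *Suppose that Assumption 2 holds, and let $\rho>0$ and $\mu\in(0,\infty]$ be arbitrary. Along every minimizing run, $(A^k/k,\,kX^k)$ converges to a constrained stationary point $(\bar A,\bar X)$ of*

$$
(P_{\log})\qquad \min_{A\in\mathcal K^\times,\,X}\ \big\{R(X)+\rho\|Y\|^2\ell(A)\;:\;AX=Y\big\}.
$$

*Moreover, $kR(X^k)\to\rho\|Y\|^2$.*

We call $A_*\in\mathcal K^\times$ *locally identifiable* if $\psi(A)>\psi(A_*)$ for every $A\in\mathcal K$ near $A_*$ that is not a multiple of $A_*$.

**Corollary 4.4.** *Suppose that Assumption 2 holds, that $A_*$ is locally identifiable, and that $\eta$ is fixed. For all exact starts sufficiently near $A_*$ and all sufficiently large $\rho$, we have $(\bar A,\bar X)=(tA_*,\,t^{-1}A_*^{-1}Y)$ for some $t>0$.*

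Appendix B shows that every short kernel with nonvanishing Fourier transform is locally identifiable, with high probability, from a long and sufficiently sparse random signal. ADMM then recovers the kernel and signal exactly, up to scale, with a fixed finite $\mu$.

### 4.2. Discussion of Assumptions

**4.2.1. Assumption 1.** For deconvolution, this says that $\hat y$ has no zeros. For dictionary learning, it says that $Y$ has full row rank. Neither statement requires a generative model or noiseless data.

**4.2.2. Assumption A 2.1.** This holds for all data when $\mathcal A$ is commutative, as in deconvolution. For $\mathcal A=\mathbb R^{n\times n}$, it holds exactly when the data are whitened.

Its role is as follows. ADMM measures a change $H$ in $A$ by $\|HA^{-1}Y\|$. In this metric, $H$ is orthogonal to the scaling direction when $\tau(HA^{-1})=0$. Under A 2.1, these hyperplanes are tangent to the level sets of a function, namely $\ell$. The next theorem shows that the assumption is tight.

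**Theorem 4.5.** *Suppose that Assumption 1 holds and $\mathcal K=\mathcal A$. In each of the following cases, for all $\rho$ and $\mu$, there is no minimizing run along which $A^k/\|A^k\|$ converges.*

1. *A 2.1 fails, and $R$ is a suitably chosen Euclidean norm.*
2. *$\mathcal A=\mathbb R^{2\times2}$, $R=\|\cdot\|_1$, and $Y$ is an invertible $2\times2$ matrix whose columns satisfy $|\langle y_1,y_2\rangle|>\|y_1\|^2$. An example is $Y=\begin{pmatrix}1&2\\0&1\end{pmatrix}$.*

Thus, for $\mathcal K=\mathcal A$, minimizing runs converge in direction for every semialgebraic norm if and only if $\tau$ is a trace.

**4.2.3. Initialization.** Some restriction on the run is necessary, since for finite $\mu$ ADMM can remain at $A=0$, $X=0$. We do not claim that almost every run is minimizing. Nor do we claim that the parameters used in [8], where the slack-free method became unstable on noisy data, satisfy Theorem 4.1.

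## 5. Preliminaries

The substitution

$$
(Y,Z,W)=\|Y\|\,(Y',Z',\rho W'),\qquad X=\rho\|Y\|^2X',\qquad A=A'/(\rho\|Y\|)
$$

turns $\mathcal L/(\rho\|Y\|^2)$ into the augmented Lagrangian with penalty $1$ and slack weight $\mu/\rho$. It transforms $(P_{\log})$ accordingly. In all proofs of convergence we therefore take

$$
\rho=1,\qquad \|Y\|=1 .
$$

Assumption 1 is in force from now on. Unless stated otherwise, constants depend only on $\mathcal A$, $Y$, $R$, and $\eta$. In particular, they do not depend on the conditioning of the iterates. The lemmas of this section are proved in Appendix A.

### 5.1. Inverses

**Lemma 5.1.** *There are constants $b\ge1$ and $r\in(0,\frac12]$ such that the following hold for $A\in\mathcal A$.*

1. *If $\delta=\|AX-Y\|<\sigma$, then $A$ is invertible and $\|A^{-1}\|_{op}\le\|X\|/(\sigma-\delta)$.*
2. *If $A$ is invertible, then $f(A)\asymp\|A^{-1}\|$, and $\|A^{-T}S\|\le bf(A)$ for every subgradient $S$ of $R$.*
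3. *If also $u\in\mathcal A$ and $\|u-I\|\le r$, then $f(uA)\le2f(A)$ and $|\log f(uA)-\log f(A)|\le C\|u-I\|$.*

### 5.2. The Log-Determinant

**Definition 5.2.** A matrix $A\in\mathcal K^\times$ is *balanced* if, with $X=A^{-1}Y$, there are $S\in\partial R(X)$ and $c\in\mathbb R$ such that

$$
\langle A^{-T}S-cY,\,HX\rangle=0\quad\text{for all }H\in\mathcal K. \tag{5.1}
$$

Taking $H=A$ shows that $c=f(A)>0$. Positive multiples of balanced matrices are balanced.

**Lemma 5.3.** *Suppose that A 2.1 holds.*

1. *The derivative of $\ell$ at $A$ is $H\mapsto\langle Y,HA^{-1}Y\rangle$. Also $|\ell(uA)-\ell(A)|\le C\|u-I\|$ for $u\in\mathcal A$ with $\|u-I\|\le r$.*
2. *$\psi$ is bounded below, and each set $\{A\in\mathcal K^\times:\ell(A)=0,\ \psi(A)\le c\}$ is compact.*
3. *The subgradients of $\psi|_{\mathcal K^\times}$ at $A$ are the functionals*
$$
H\mapsto\langle Y-A^{-T}S/f(A),\,HA^{-1}Y\rangle,\qquad S\in\partial R(A^{-1}Y).
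$$
*In particular, $A$ is balanced if and only if $0\in\partial\psi(A)$.*

### 5.3. The Łojasiewicz Inequality

**Lemma 5.4.** *Suppose that Assumption 2 holds. For every compact $\mathcal C\subset\mathcal K^\times$ and $c\in\mathbb R$, there are $\nu\in(0,1)$ and $C,\delta>0$, depending on $\mathcal C$ and $c$, such that*

$$
|\psi(A)-c|^\nu\le C\operatorname{dist}(0,\partial\psi(A))\qquad\text{whenever }A\in\mathcal C\text{ and }|\psi(A)-c|<\delta .
$$

## 6. General Properties of ADMM

This section uses only Assumption 1.

### 6.1. The Reduced Iteration

Define

$$
P^k=A^kX^k,\qquad V^k=(\eta-1)W^k,\qquad U^{k+1}=Y+V^k-P^{k+1}.
$$

Since $Z^k=\eta W^k$, the first two steps of ADMM minimize $R(X)+\frac12\|AX-Y-V^k\|^2$. Their optimality conditions and the multiplier update are

$$
\langle A^{k+1}X^k-Y-V^k,\,HX^k\rangle=0\quad\text{for all }H\in\mathcal K, \tag{6.1}
$$

$$
(A^{k+1})^TU^{k+1}\in\partial R(X^{k+1}), \tag{6.2}
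$$

$$
W^{k+1}=\frac{\eta W^k-U^{k+1}}{1+\eta}. \tag{6.3}
$$

By (6.2) and Lemma 5.1, $\|U^k\|\le bf(A^k)$ whenever $k\ge1$ and $A^k$ is invertible. Together with (6.3), this shows that

$$
f(A^k)\to0\quad\Longrightarrow\quad U^k\to0,\ \ W^k\to0,\ \ P^k\to Y,\ \ X^k\to0. \tag{6.4}
$$

### 6.2. A Differential Inclusion

A *trajectory* is a locally absolutely continuous curve $A(t)$ in $\mathcal K^\times$ such that, for almost every $t$, there is $U$ with

$$
A^TU\in\partial R(X),\qquad \langle\dot AX-U,\,HX\rangle=0\ \ \text{for all }H\in\mathcal K,\qquad\text{where }X=A^{-1}Y. \tag{6.5}
$$

Along a trajectory we write $E=\dot AA^{-1}$ and $D=E-f(A)I$.

**Lemma 6.1.** *Every point of $\mathcal K^\times$ is the initial point of a trajectory on $[0,\infty)$. Almost everywhere along a trajectory,*

$$
\tau(E)=f,\qquad \dot f=-f^2-\|DY\|^2,\qquad \|E\|\le Cf,\qquad 1\le\tfrac{d}{dt}(1/f)\le b^2. \tag{6.6}
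$$

*Proof.* By (6.5), $EY$ is the orthogonal projection of $U$ onto $\mathcal KX$. Hence $\|EY\|\le bf$, and Assumption 1 gives $\|E\|\le Cf$. Taking $H=A$ gives $\tau(E)=\langle U,Y\rangle=R(X)=f$, so $DY\perp Y$. Since $\dot X=-A^{-1}EY$, the chain rule for convex functions yields

$$
\dot f=\langle A^TU,\dot X\rangle=-\langle U,EY\rangle=-\|EY\|^2=-f^2-\|DY\|^2 .
$$

This proves (6.6).

The map $H\mapsto HX$ is injective on $\mathcal K$ by Assumption 1. Thus (6.5) is a differential inclusion whose right-hand side is upper semicontinuous, with nonempty compact convex values. Such an inclusion has local solutions [1, Ch. 2, §1]. As $f$ decreases, $E$ is bounded. Hence $A$ and $A^{-1}$ stay bounded on bounded intervals, and solutions extend to $[0,\infty)$. ∎

### 6.3. Tracking

We call iteration $k\ge1$ *$h$-small* if $A^k$ is invertible, $f(A^k)\le h$, and $\|W^{k-1}\|,\|W^k\|\le6bh$. The next lemma is the main estimate. It does not require the augmented Lagrangian to decrease.

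**Lemma 6.2.** *There are constants $\gamma\in(0,1]$ and $h_*>0$ with the following property. Suppose that iteration $k$ is $h$-small with $h\le h_*$. Let $N=\lceil\gamma/h\rceil$, and let $A(\cdot)$ be a trajectory with $A(0)=A^k$. Then, for $0\le i\le N$, the matrix $A^{k+i}$ is invertible and*

$$
\|A^{k+i}A(i)^{-1}-I\|\le C\sqrt h,\qquad f(A^{k+i})+\|W^{k+i}\|+\|P^{k+i}-Y\|\le Ch. \tag{6.7}
$$

*Moreover, $\|A^{k+i+1}(A^{k+i})^{-1}-I\|\le Ch$ for $i<N$, and iteration $k+N$ is $h'$-small for $h'=h/(1+\gamma/2)$.*

*Proof.* Shift indices so that $k=0$. Put $B=A^0$ and $\mathcal V=\mathcal KB^{-1}\subseteq\mathcal A$. We work with the coordinates $u_i=A^iB^{-1}$ and $u(t)=A(t)B^{-1}$ in $\mathcal V$.

For $u\in\mathcal V$ with $\|u-I\|\le r$, and for $\|P-Y\|\le\sigma/2$, define

$$
J(u,P):\mathcal V\to\mathbb R^{n\times m},\qquad v\mapsto vu^{-1}P .
$$

We have $\|J(u,P)v\|\ge\frac\sigma2\|vu^{-1}\|_{op}\ge\frac\sigma3\|v\|_{op}$. Hence $J$ and $J^\dagger=(J^TJ)^{-1}J^T$ are bounded and Lipschitz in $(u,P)$, with constants independent of $B$. When $(u_i,P^i)$ lies in this domain, (6.1) becomes

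$$
u_{i+1}-u_i=J(u_i,P^i)^\dagger(Y+V^i-P^i)=J(u_i,P^i)^\dagger(U^i+V^i-V^{i-1}). \tag{6.8}
$$

*Step 1: a priori bounds.* Suppose that $\|u_l-I\|\le r$ for $0\le l\le i$. For these $l$, Lemma 5.1 gives $f(A^l)\le2h$ and $\|U^l\|\le2bh$. Then (6.3) gives

$$
\|W^l\|\le2bh+6bh\Big(\frac{\eta}{1+\eta}\Big)^{l}. \tag{6.9}
$$

Thus $V^{l-1}$, $V^l$, and $P^l-Y=V^{l-1}-U^l$ are $O(h)$. For small $h_*$, (6.8) applies and yields $\|u_{l+1}-u_l\|\le C_1h$, where $C_1$ does not depend on $\gamma$.

Choose $\gamma\le r/(2C_1)$ and $h_*\le\gamma$, so that $Nh\le2\gamma$. By induction, $\|u_i-I\|\le r$ for all $i\le N$. Since $\dot u=Eu$ and $\|E\|\le Ch$, a further reduction of $\gamma$ gives $\|u(t)-I\|\le r$ on $[0,N]$. This proves the $O(h)$ assertions.

*Step 2: removing the multipliers.* The term $V^i-V^{i-1}$ in (6.8) may be as large as $U^i$, but it telescopes. Let $J_i=J(u_i,Y)$ and $w_i=u_i-J_i^\dagger V^{i-1}$. Both $J(u_i,P^i)^\dagger$ and $J_{i+1}^\dagger$ differ from $J_i^\dagger$ by $O(h)$. Therefore

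$$
w_i=u_i+O(h),\qquad w_{i+1}-w_i=J_i^\dagger U^i+O(h^2). \tag{6.10}
$$

*Step 3: comparison.* Let $w(t)$ interpolate the $w_i$ linearly. For almost every $t\in[i,i+1]$, write $u=u(t)$ and $J=J(u,Y)$, and let $U$ be as in (6.5). Then $\dot u=J^\dagger U$ and $\|U\|\le bh$. Set $e=w(t)-u$ and $d=u_i-u=e+O(h)$. By (6.10),

$$
\dot e=J^\dagger(U^i-U)+O(h\|e\|+h^2). \tag{6.11}
$$

Apply the monotonicity of $\partial R$ at the points $X^i=B^{-1}u_i^{-1}P^i$ and $X=B^{-1}u^{-1}Y$. The factors $B^T$ and $B^{-1}$ cancel, leaving

$$
\big\langle u_i^TU^i-u^TU,\ u_i^{-1}P^i-u^{-1}Y\big\rangle\ge0 .
$$

The first argument equals $u^T(U^i-U)+O(h\|d\|)$. The second equals $-u^{-1}Jd+O(\|d\|^2+h)$. Since $U^i-U=O(h)$, it follows that

$$
\langle U^i-U,\,Je\rangle\le Ch(\|e\|^2+h). \tag{6.12}
$$

Let $q(t)=\|Je\|^2\asymp\|e\|^2$. The map $JJ^\dagger$ is the orthogonal projection onto the image of $J$, and $\dot J=O(h)$. Hence (6.11) and (6.12) give $\dot q\le Ch(q+h)$. Since $q(0)=O(h^2)$ and $Nh\le2$, Gronwall's inequality gives $q\le Ch$ on $[0,N]$. Thus

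$$
A^iA(i)^{-1}-I=(u_i-u(i))\,u(i)^{-1}=O(\sqrt h).
$$

*Step 4: renewal.* By (6.6), $1/f(A(N))\ge1/h+N\ge(1+\gamma)/h$. For small $h_*$, we obtain

$$
f(A^N)\le e^{C\sqrt h}\,h/(1+\gamma)\le h'.
$$

Also, $N$ is large when $h_*$ is small. Then (6.9) gives $\|W^{N-1}\|,\|W^N\|\le3bh\le6bh'$. ∎

Suppose that iteration $k_0$ is $h_0$-small with $h_0\le h_*$. Lemma 6.2 then applies repeatedly, with

$$
h_j=h_0(1+\gamma/2)^{-j},\qquad N_j=\lceil\gamma/h_j\rceil,\qquad k_{j+1}=k_j+N_j .
$$

We call $[k_j,k_{j+1}]$ the *$j$-th window*, and let $A_j(t)$, $0\le t\le N_j$, be a trajectory starting at $A^{k_j}$. Note that $\sum_j\sqrt{h_j}\le C\sqrt{h_0}$. For large $j$, we have $k\asymp1/h_j$ on the $j$-th window.

**Corollary 6.3.** *A run is minimizing if and only if some iteration is $h_*$-small.*

*Proof.* If some iteration is $h_*$-small, then $f(A^k)\to0$ by (6.7), and (6.4) applies. Conversely, along a minimizing run $f(A^k)\to0$ by Lemma 5.1, and then $W^k\to0$ by (6.4). ∎

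**Corollary 6.4.** *Let $g>0$ be a function on $\mathcal K^\times$ with $|\log g(uA)-\log g(A)|\le C\|u-I\|$ for $u$ near $I$, and let $\alpha\ge0$. If $\frac{d}{dt}g(A_j(t))\le\alpha$ almost everywhere for all large $j$, then $\limsup g(A^k)/k\le\alpha$. If instead $\frac{d}{dt}g(A_j(t))\ge\alpha$, then $\liminf g(A^k)/k\ge\alpha$.*

*Proof.* In the first case, (6.7) gives $g(A^{k_j+i})\le e^{C\sqrt{h_j}}(g(A^{k_j})+\alpha i)$. Iterating over the subsequent windows gives

$$
g(A^k)\le e^{C'\sqrt{h_j}}\big(g(A^{k_j})+\alpha(k-k_j)\big)\qquad\text{for all }k\ge k_j .
$$

Divide by $k$, let $k\to\infty$, and then let $j\to\infty$. The second case is symmetric. ∎

## 7. Convergence Analysis

### 7.1. Proof of Theorem 4.1

For (1), Lemma 5.1 shows that $A^0$ is invertible and $f(A^0)\le C\epsilon$. The first equality in (6.8) uses only (6.1). With $V^0=0$, it gives $A^1(A^0)^{-1}=I+O(\epsilon)$. Hence $f(A^1)\le C\epsilon$ and $\|W^1\|\le\|U^1\|\le bf(A^1)$. So iteration $1$ is $C\epsilon$-small, and Corollary 6.3 applies.

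For (2), we have $\mu\le1$ and $W^k=\mu Z^k$. Completing the square gives

$$
\mathcal L^k=R(X^k)+\tfrac\mu2\|P^k-Y\|^2+\tfrac{1-\mu}2\|P^k-Y-Z^k\|^2\ \ge0. \tag{7.1}
$$

The $A$-step lowers $\mathcal L$ by $\frac12\|A^{k+1}X^k-P^k\|^2$, and the $X$-step does not raise it. Since $V^k=(1-\mu)Z^k$, the last two steps together lower it by

$$
\Big(\frac{1+\mu}2-\mu^2\Big)\|Z^{k+1}-Z^k\|^2\ \ge\ \tfrac12\|V^{k+1}-V^k\|^2 .
$$

Therefore $\mathcal L^k$ is nonincreasing, $P^k$ is bounded, and both $A^{k+1}X^k-P^k$ and $V^{k+1}-V^k$ tend to $0$. By (6.2), and by (6.1) with $H=A^k$,

$$
R(X^k)=\langle U^k,P^k\rangle=\langle A^{k+1}X^k-P^k+V^{k-1}-V^k,\ P^k\rangle\to0 .
$$

If some $\mathcal L^k<\mu\sigma^2/2$, then (7.1) gives $\limsup\|P^k-Y\|<\sigma$. Lemma 5.1 yields $f(A^k)\to0$, and the run is minimizing by (6.4). Conversely, a minimizing run has $Z^k\to0$, and hence $\mathcal L^k\to0$. ∎

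### 7.2. Proof of Theorem 4.2

The $O(1/k)$ bounds follow from (6.7), since $k\asymp1/h_j$. Corollary 6.4 with $g=1/f$, together with (6.6), gives

$$
b^{-2}\le\liminf kf(A^k)\le\limsup kf(A^k)\le1 .
$$

Finally, $X^k-(A^k)^{-1}Y=(A^k)^{-1}(P^k-Y)=O(k^{-2})$, so $R(X^k)=f(A^k)+O(k^{-2})$. ∎

### 7.3. Proof of Theorem 4.3

In this subsection, constants may depend on the run. We first identify the possible limits, using only Assumption 1.

**Lemma 7.1.** *If $A^k/\|A^k\|$ converges along a minimizing run to an invertible matrix $\bar A$, then $\bar A$ is balanced.*

*Proof.* On the $j$-th window, put $s(t)=\|A_j(t)\|$ and $\tilde A=A_j/s$. By (6.6) and (6.7), $\tilde A\to\bar A$ uniformly as $j\to\infty$. By Section 7.2, $1/s=f(A_j)/f(\tilde A)\asymp h_j$. Hence $M_j:=\int_0^{N_j}dt/s\asymp1$, and $sE$ is bounded.

Let $\bar X=\bar A^{-1}Y$, and let $\mathcal D$ be the compact convex set of functionals $H\mapsto\langle\bar A^{-T}S,H\bar X\rangle$ on $\mathcal K$, with $S\in\partial R(\bar X)$. Equation (6.5) says that, for some $S\in\partial R(\tilde A^{-1}Y)$,

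$$
\langle sEY-\tilde A^{-T}S,\ H\tilde A^{-1}Y\rangle=0\qquad\text{for all }H\in\mathcal K.
$$

By upper semicontinuity of $\partial R$, the functional $H\mapsto\langle sEY,H\bar X\rangle$ is within $o(1)$ of $\mathcal D$, uniformly in $t$. Averaging with the weights $dt/(sM_j)$ gives the same conclusion with $M_j^{-1}\int E\,dt$ in place of $sE$.

Now $E=(\dot s/s)I+\dot{\tilde A}\tilde A^{-1}$ and $\int\|\dot{\tilde A}\|\,dt=O(1)$. Therefore

$$
\int\dot{\tilde A}\tilde A^{-1}dt=\big(\tilde A(N_j)-\tilde A(0)\big)\bar A^{-1}+o(1)=o(1).
$$

Thus $M_j^{-1}\int E\,dt=c_jI+o(1)$ with $c_j$ bounded. Any limit point $c$ of $(c_j)$ satisfies (5.1). ∎

*Proof (of Theorem 4.3).* Write $\widehat A=e^{-\ell(A)}A$. By Lemma 5.3(1) and (6.6), every trajectory satisfies

$$
\dot\ell=f,\qquad \tfrac{d}{dt}\widehat A=D\widehat A,\qquad \dot\psi=-\|DY\|^2/f,\qquad \tfrac d{dt}e^{\ell}=e^{\psi}. \tag{7.2}
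$$

By (6.7) and Lemmas 5.1 and 5.3,

$$
|\psi(A^{k_j+i})-\psi(A_j(i))|\le C\sqrt{h_j}. \tag{7.3}
$$

Hence $\psi(A^{k_{j+1}})\le\psi(A^{k_j})+C\sqrt{h_j}$. The errors are summable and $\psi$ is bounded below, so $\psi(A^{k_j})$ converges to some $\psi_\infty$. By monotonicity and (7.3), $\psi(A_j(t))\to\psi_\infty$ uniformly in $t$, and $\psi(A^k)\to\psi_\infty$. For large $j$, the normalized trajectories and iterates therefore lie in the compact set

$$
\mathcal C=\{A\in\mathcal K^\times:\ell(A)=0,\ \psi(A)\le\psi_\infty+1\}.
$$

By (6.5) and Lemma 5.3(3), the functional $H\mapsto-\langle DY,H\widehat A^{-1}Y\rangle/f(A)$ belongs to $\partial\psi(\widehat A)$. On $\mathcal C$ we thus have

$$
\operatorname{dist}(0,\partial\psi(\widehat A))\le C\|DY\|/f,\qquad \big\|\tfrac{d}{dt}\widehat A\big\|\le C\|DY\| .
$$

Combining these bounds with (7.2) and Lemma 5.4 gives, for large $j$,

$$
|\psi-\psi_\infty|^\nu\,\big\|\tfrac{d}{dt}\widehat A_j\big\|\le-C\dot\psi .
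$$

Let $\varphi(s)=\operatorname{sgn}(s-\psi_\infty)|s-\psi_\infty|^{1-\nu}$. On an interval where $\psi=\psi_\infty$, (7.2) shows that $\widehat A_j$ is constant. Integrating over the rest of the window, we obtain

$$
\operatorname{length}(\widehat A_j)\le C\big[\varphi(\psi(A_j(0)))-\varphi(\psi(A_j(N_j)))\big].
$$

The function $\varphi$ is Hölder continuous with exponent $1-\nu$. By (7.3), the right-hand sides telescope up to errors $O(h_j^{(1-\nu)/2})$, which are summable. So the lengths have a finite sum. Also $\|\widehat A^{k_j+i}-\widehat A_j(i)\|\le C\sqrt{h_j}$, and these errors are summable too. Hence $\widehat A^k$ converges to some $\widehat A^\infty\in\mathcal C$, with $f(\widehat A^\infty)=e^{\psi_\infty}$.

Next, apply Corollary 6.4 to $g=e^\ell$. The last identity in (7.2) gives $e^{\ell(A^k)}/k\to e^{\psi_\infty}$. Consequently

$$
A^k/k\to\bar A:=e^{\psi_\infty}\widehat A^\infty,\qquad kX^k=(A^k/k)^{-1}P^k\to\bar X:=\bar A^{-1}Y,
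$$

and $R(\bar X)=f(\bar A)=1$.

By Lemma 7.1, (5.1) holds at $\bar A$ with $c=1$. Put $\bar W=-\bar A^{-T}S$. Then $0\in\partial R(\bar X)+\bar A^T\bar W$, and $\langle Y+\bar W,H\bar X\rangle=0$ for all $H\in\mathcal K$. By Lemma 5.3(1), these are the stationarity conditions of $(P_{\log})$. ∎

### 7.4. Proof of Corollary 4.4

Normalize so that $\ell(A_*)=0$. Let $\mathcal B$ be the set of $A\in\mathcal K$ with $\|A-A_*\|\le\delta$ and $\ell(A)=0$. For small $\delta$, the set $\mathcal B$ is compact in $\mathcal K^\times$, and $\psi>\psi(A_*)$ on $\mathcal B\setminus\{A_*\}$. After shrinking $\delta$, Lemma 5.4 with $c=\psi(A_*)$ shows that $\mathcal B\setminus\{A_*\}$ contains no balanced matrix. On the part of $\mathcal B$ where $\|A-A_*\|\ge\delta/2$, we have $\psi\ge\psi(A_*)+\alpha$ for some $\alpha>0$.

For an exact start near $A_*$, we have $A^1=A^0$. By Section 7.1, iteration $1$ is $h_0$-small, where $h_0=O(1/\rho)$ in terms of the original penalty. Lemma 6.2 and (7.3), whose constants do not depend on the run, give

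$$
\psi(A^k)\le\psi(A^0)+C\sqrt{h_0},\qquad \|A^{k+1}(A^k)^{-1}-I\|\le Ch_0\qquad\text{for all }k .
$$

For $A^0$ near $A_*$ and large $\rho$, the sequence $\widehat A^k$ can therefore neither enter nor jump across the outer part of $\mathcal B$. Its limit is balanced and lies in $\mathcal B$, so it equals $A_*$. ∎

## Appendix A. Proofs of Technical Results

Inverses of elements of $\mathcal A$, and functions of its symmetric elements, are polynomials in those elements. They therefore belong to $\mathcal A$.

### A.1. Proof of Lemma 5.1

For (1), every $E\in\mathcal A$ satisfies $\|EAX\|\ge(\sigma-\delta)\|E\|_{op}$. The orthogonal projection onto $\operatorname{Null}(AA^T)$ lies in $\mathcal A$ and annihilates $AX$, so it is zero. Now take $E=A^{-1}$.

Part (2) follows from $\sigma\|A^{-1}\|_{op}\le\|A^{-1}Y\|\le\|A^{-1}\|_{op}$ and the boundedness of subgradients of $R$.

For (3), if $\|u-I\|\le\frac12$, then

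$$
|f(uA)-f(A)|\le R\big(A^{-1}(u^{-1}-I)Y\big)\le Cf(A)\|u-I\|.
$$

Choose $r\le\frac12$ with $Cr\le\frac12$. ∎

### A.2. Proof of Lemma 5.3

For positive definite $B\in\mathcal A$, differentiate $\log B=\int_0^\infty\big((1+s)^{-1}I-(B+sI)^{-1}\big)ds$. The trace property gives $d\,\tau(\log B)=\tau(B^{-1}dB)$. Take $B=A^TA$ and use $\tau(E^T)=\tau(E)$. The derivative of $\ell$ in the direction $H$ is then

$$
\tfrac12\tau\big(A^{-1}A^{-T}(H^TA+A^TH)\big)=\tau(HA^{-1}).
$$

Integrating along $(I+t(u-I))A$, $0\le t\le1$, completes the proof of (1).

Let $s_i$ be the distinct singular values of $A$, and let $\Pi_i$ be the corresponding spectral projections of $A^TA$. Then $\ell(A)=\sum_i\tau(\Pi_i)\log s_i$. The weights $\tau(\Pi_i)=\|\Pi_iY\|^2$ sum to $1$, and each is at least $\sigma^2$. Since $f(A)\asymp1/s_{\min}$,

$$
\psi(A)\ge\sigma^2\log(s_{\max}/s_{\min})-C .
$$

Moreover, $\ell(A)=0$ implies $s_{\min}\le1\le s_{\max}$. This proves (2).

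Part (3) follows from (1) and the chain and sum rules [19, 10.6 and 8.8(c)], because $f>0$ is the composition of a finite convex function with a smooth map. ∎

### A.3. Proof of Lemma 5.4

We use [4, Theorem 3.1]. It states that if $g$ is subanalytic and continuous on its closed domain, and $0\in\partial g(x_0)$, then $|g-g(x_0)|^\nu\le C\operatorname{dist}(0,\partial g)$ near $x_0$, for some $\nu\in(0,1)$ and $C>0$. The same inequality holds near a noncritical point, where the distance is bounded away from zero.

On a closed ball in $\mathcal K^\times$, the graph of $f$ is compact and semialgebraic. The graph of $\psi$ is its image under the analytic map $(A,t)\mapsto(A,\log t+\ell(A))$, so $\psi$ is subanalytic there. Cover the compact set $\mathcal C\cap\{\psi=c\}$ by finitely many open sets on which the inequality holds. For small $\delta\le1$, they cover $\mathcal C\cap\{|\psi-c|<\delta\}$. Take the largest exponent and the largest constant. ∎

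### A.4. Proof of Theorem 4.5

We first show that a limiting direction would be invertible. The subspace $\mathcal AY$ and its orthogonal complement are invariant under left multiplication by $\mathcal A$. Hence the orthogonal projection $\Pi$ onto $\mathcal AY$ commutes with this multiplication.

In (6.5), write $S=A^TU$ and $\Pi S=GY$, where $G\in\mathcal A$ is bounded by Assumption 1. Since $\mathcal K=\mathcal A$, we have $EY=\Pi U=A^{-T}GY$, and so $E=A^{-T}G$. Therefore

$$
\tfrac d{dt}\|A\|^2=2\operatorname{Tr}(GA)\le C\|A\| .
$$

Corollary 6.4 with $g=\|\cdot\|$ gives $\|A^k\|=O(k)$, while Section 7.2 gives $\|(A^k)^{-1}\|=O(1/k)$. Thus the condition numbers are bounded. By Lemma 7.1, it now suffices to show that no matrix is balanced.

*Case 1.* Let $\Sigma$ be the orthogonal projection of $YY^T$ onto $\mathcal A$. It is symmetric, and $\tau(F)=\operatorname{Tr}(F\Sigma)$ on $\mathcal A$. Since $\tau$ is not a trace, some symmetric or antisymmetric $F\in\mathcal A$ has commutator $[\Sigma,F]\ne0$. If $F$ is antisymmetric, then $F'=[\Sigma,F]$ is symmetric and $\langle[\Sigma,F'],F\rangle=\|F'\|^2>0$. In either case, adding a multiple of $I$ produces a positive definite $M\in\mathcal A$ that does not commute with $\Sigma$.

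Since $F\mapsto FY$ is injective on $\mathcal A$, there is a Euclidean norm $R$ on $\mathbb R^{n\times m}$ with $R(FY)^2=\operatorname{Tr}(FMF^T)$ for $F\in\mathcal A$. Suppose that $A$ is balanced, and put $B=A^{-1}$. Taking $H=FA$ in (5.1) gives

$$
\operatorname{Tr}(BFMB^T)=f(A)^2\operatorname{Tr}(F\Sigma)\qquad\text{for all }F\in\mathcal A .
$$

Hence $MB^TB=f(A)^2\Sigma$. Then $M^{-1}\Sigma$ is symmetric, so $M$ commutes with $\Sigma$, a contradiction.

*Case 2.* Here $X=A^{-1}Y$ is invertible, so (5.1) gives $S=cA^TY$. Thus $X^TS=cY^TY$ with $c>0$. Let $x_1$ be the first column of $X$. Since $S\in\partial\|X\|_1$,

$$
c\,|\langle y_1,y_2\rangle|=|(X^TS)_{12}|\le\|x_1\|_1=(X^TS)_{11}=c\,\|y_1\|^2,
$$

contrary to the hypothesis. ∎

## Appendix B. Local Identifiability in Sparse Deconvolution

The following calculation parallels the local identifiability arguments of [9, 22] for normalized dictionaries.

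Fix a finite window $\Omega\subset\mathbb Z^d$ and a kernel $a_*$ supported in $\Omega$, whose Fourier transform has no zeros on the torus. For $j\ne0$, let

$$
\kappa_j=\frac{\sum_ia_*(i)\,a_*(i+j)}{\|a_*\|^2},
$$

and set $\kappa_0=0$. On $(\mathbb Z/L\mathbb Z)^d$, let $y=a_**x$. The entries of $x$ are independent, and each is standard normal with probability $\theta\in(0,1)$ and zero otherwise. Let $\mathcal K$ consist of the kernels supported in $\Omega$, and let $R=\|\cdot\|_1$.

**Theorem B.1.** *Suppose that*

$$
\beta:=\Big(\max_j\kappa_j^2+\theta\sum_j\kappa_j^2\Big)^{1/2}<1-\theta .
$$

*Then, with probability tending to $1$ as $L\to\infty$, Assumption 2 holds and $a_*$ is locally identifiable.*

A nonzero finitely supported kernel has $\max_j|\kappa_j|<1$. The hypothesis therefore holds for all sufficiently small $\theta$, independently of $L$.

*Proof.* Conditionally on $x\ne0$, the transform $\hat x$ almost surely has no zeros. This gives Assumption 2.

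For $v\in\mathcal K$, let $e=a_*^{-1}*v$. By Wiener's lemma, $e$ is summable on $\mathbb Z^d$, so it acts on periodic signals by convolution. The subspace $\mathcal K_0=\{v:e_0=0\}$ is a complement of $\mathbb Ra_*$ in $\mathcal K$. Since $\psi$ is locally Lipschitz and scale invariant, it suffices to show that its directional derivative is positive on the unit sphere of $\mathcal K_0$. By Lemma 5.3(1), that derivative is

$$
\psi'(a_*;v)=\frac{\sum_{i:\,x_i=0}|(e*x)_i|-\langle\operatorname{sgn}x,\,e*x\rangle}{\|x\|_1}+\frac{\langle e*y,\,y\rangle}{\|y\|^2}. \tag{B.1}
$$

Consider the right-hand side first for a finitely supported $e$ with $e_0=0$. Each numerator and denominator is a sum of identically distributed, square-integrable variables with a bounded range of dependence. By Chebyshev's inequality, the expression converges in probability to

$$
\Phi(e)=\frac{1-\theta}{\theta}\,\mathbb E\|e_\Gamma\|+\langle e,\kappa\rangle .
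$$

Here $\Gamma$ contains each index independently with probability $\theta$, and $e_\Gamma$ is the restriction of $e$ to $\Gamma$.

The right-hand side of (B.1) is $2$-Lipschitz in $e$ for the $1$-norm, and $\Phi$ is also Lipschitz. By truncation and a finite net, the convergence in probability is uniform over the unit sphere of $\mathcal K_0$. It remains to show that $\Phi(e)>0$ for $e\ne0$.

This is clear if $\beta=0$. Otherwise, for each $j$ with $\kappa_j\ne0$, Jensen's inequality gives

$$
q_j:=\mathbb E\big[\|\kappa_\Gamma\|^{-1}\,\big|\,j\in\Gamma\big]\ge1/\beta .
$$

Define $\xi_j=\kappa_j/(\beta q_j\|\kappa_\Gamma\|)$ if $j\in\Gamma$ and $\kappa_j\neq0$, and $\xi_j=0$ otherwise. Then $\xi$ is supported in $\Gamma$, $\|\xi\|\le1$, and $\mathbb E\xi=\theta\kappa/\beta$. Hence $\mathbb E\|e_\Gamma\|\ge|\mathbb E\langle e,\xi\rangle|=\theta|\langle e,\kappa\rangle|/\beta$, and

$$
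\Phi(e)\ge\frac{1-\theta-\beta}{\theta}\,\mathbb E\|e_\Gamma\|>0 .\qquad ∎
$$
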